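# ALMOST SURE NONDEGENERACY AND FINITE ELEMENT ERROR ESTIMATES FOR OPTIMAL CONTROL OF THE OBSTACLE PROBLEM WITH ROUGH RANDOM LOADS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed optimal control of the obstacle problem without control constraints in two and three dimensions. The load contains a rough Gaussian term of arbitrarily small amplitude. We prove that, almost surely, the global solution is unique, every local solution satisfies the quadratic growth condition, and the control-to-state map is differentiable at every local solution. In two dimensions the load may belong to $H^{-\varepsilon}$ for all $\varepsilon>0$, whereas differentiability can fail on an open set of bounded loads. For a family of such planar loads, linear finite elements converge almost surely with order $1-\varepsilon$. This requires a discrete maximum principle and a condition at the boundary, but no hypothesis on the solution.

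## 1 Introduction

This paper deals with the optimal control problem

$$\left.\begin{aligned}\min\quad&\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\nu2\|u\|_{L^2(\Omega)}^2\\ \text{s.t.}\quad&y\in K,\quad\int_\Omega\nabla y\cdot\nabla(v-y)\,dx\ge\langle f+u,v-y\rangle\quad\forall\,v\in K,\end{aligned}\right\}\tag{P}$$

where $f$ is a given load and $K:=\{y\in H_0^1(\Omega):y\ge\psi\text{ a.e. in }\Omega\}$. We write $J(u)$ for the reduced objective. The hypotheses on the data are collected in Section 2.

Problem (P) is in general non-convex, and its control-to-state map is in general not differentiable, see Mignot [1976] and Mignot and Puel [1984]. For $f=0$, Meyer and Thoma [2013] proved that linear finite elements approximate a local solution $\bar u$ with order $1-\varepsilon$ in two dimensions. Besides conditions on the mesh and at the boundary, they need the *quadratic growth condition*

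$$J(u)\ge J(\bar u)+\delta\|u-\bar u\|_{L^2(\Omega)}^2\quad\text{for all }u\text{ near }\bar u\text{ in }L^2(\Omega)\tag{1.1}$$

with some $\delta>0$. The estimates of Meyer and Weymuth [2020] and Antil et al. [2023] rest on the same hypothesis. Sufficient conditions for it are given by Kunisch and Wachsmuth [2012], Ahmad Ali et al. [2020], and Christof and Wachsmuth [2021]. They restrict the sign or size of the unknown multipliers, or they require special data such as a subharmonic obstacle. They leave open whether (1.1) is the rule or the exception.

We show that it is the rule if $f$ contains a sufficiently rough Gaussian term, however small its amplitude. Almost surely, (1.1) then holds at *every* local solution, and the global solution is unique. Its growth constant is smaller than $\delta$ with probability $O(\delta)$. Moreover, almost surely every local solution is strictly complementary, so that the control-to-state map is differentiable there and a classical optimality system holds (Theorem 5.3). This does not follow from differentiability almost everywhere, because minimizers tend to lie on kinks. Indeed, it can fail for an open set of loads in $L^\infty(\Omega)$ (Proposition 5.4).

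In two dimensions our result admits loads in $\bigcap_{\varepsilon>0}H^{-\varepsilon}(\Omega)$. For these we obtain the order $1-\varepsilon$ of Meyer and Thoma almost surely, under their conditions on the mesh and at the boundary, but without assuming (1.1) (Theorem 6.3). The admissible loads are not square integrable, and we do not know whether (1.1) is typical for smoother data. For $f=0$ and a random $y_d\in L^2(\Omega)$ we prove a weaker growth property, which gives the order $1-\varepsilon$ for the globally optimal state in $L^2(\Omega)$ (Theorem 7.1).

In finite dimensions, generic nondegeneracy follows from the theorems of Sard and Alexandrov, cf. Spingarn and Rockafellar [1979] and Drusvyatskiy and Lewis [2011]. The isolation lemma of Beier and Vöcking [2006] is a quantitative discrete counterpart. In infinite dimensions, the variational principle of Stegall [1978] gives unique minimizers but no growth rate, and Alexandrov's theorem does not carry over; on this subject see Borwein and Noll [1994] and Wang [2026]. Ota [2026] studies near-maximizers of Gaussian processes in the metric induced by the process. Condition (1.1) concerns the norm of the control, which for colored noise is stronger.

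Our main tool is a dimension-free volume estimate. It adapts the Alexandrov–Bakelman–Pucci contact set argument, in the form used by Cabré [1997] and Savin [2007]. We combine it with the pointwise convexity of the solution operator, observed by Mignot [1976], and with the Gaussian divergence identity of Stein [1981].

Section 2 fixes the setting, and Section 3 contains the volume estimate. Section 4 derives from it a theorem on differences of convex functionals, which is applied to (P) in Section 5. The discretization is analyzed in Section 6, and random desired states are treated in Section 7. Two appendices provide auxiliary estimates.

## 2 Preliminaries

**2.1. Notation and assumptions.** We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $H:=L^2(\Omega)$, and we set $a(y,v):=\int_\Omega\nabla y\cdot\nabla v\,dx$. Let $G$ be the inverse of the Dirichlet Laplacian $-\Delta$. The eigenvalues of $-\Delta$ are $\lambda_1\le\lambda_2\le\dots$, with orthonormal eigenfunctions $e_k$. Recall that $\lambda_k\asymp k^{2/d}$, and put $\ell_k:=\log(e+\lambda_k)$. By $P_n$ we denote the orthogonal projection onto $H_n:=\operatorname{span}(e_1,\dots,e_n)$. Loads are taken from the separable Banach space

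$$X:=\{-\Delta\zeta:\zeta\in C_0(\Omega)\},\qquad G(-\Delta\zeta):=\zeta,\qquad\|b\|_X:=\|Gb\|_{L^\infty(\Omega)},$$

where $C_0(\Omega)$ consists of the continuous functions on $\overline\Omega$ that vanish on $\Gamma:=\partial\Omega$.

**Assumption 2.1.** *The data satisfy the following conditions.*

- *(i) $\Omega\subset\mathbb R^d$, $d=2,3$, is a bounded convex polygon or polyhedron.*
- *(ii) $y_d\in L^2(\Omega)$, $\nu>0$, and $\psi\in W^{2,\infty}(\Omega)$ with $\psi\le0$ on $\Gamma$.*
- *(iii) With $f_0\in X$, independent standard normal variables $\gamma_k$, and numbers $\sigma_k>0$,*
$$f=f_0+\sum_{k\ge1}\sigma_k\gamma_ke_k,\qquad\sigma_k+\sigma_k^{-1}\le C\lambda_k^{1-d/4}\ell_k^{-2}.\tag{2.1}$$
- *(iv) Either $\psi<0$ on $\Gamma$, or $Gf\in H_0^1(\Omega)$ almost surely.*

By $H^2$-regularity, the embedding $H\hookrightarrow X$ is compact and dense.

**Example 2.2.** Let $\sigma>0$ be arbitrary. White noise, $\sigma_k=\sigma$, satisfies (iii) for $d=2,3$. If $d=2$ and $f_0\in H$, then (iii) and (iv) hold for $\sigma_k=\sigma\lambda_k^{-s/2}$ with $0<s<1$, and also for

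$$\sigma_k=\sigma\lambda_k^{-1/2}\ell_k^2.\tag{2.2}$$

In the last case, almost surely $f\in H^{-\varepsilon}(\Omega)$ for all $\varepsilon>0$.

The bound in (2.1) enters through the next lemma, which is proved in Appendix B.

**Lemma 2.3.** *The series in (2.1) and the sums $Z_n:=\sum_{k\le n}\sigma_k^{-1}\gamma_ke_k$ converge in $X$ almost surely. The limit $Z$ of $Z_n$ satisfies*
$$\mathbb E\|Z_n\|_X\le w:=\mathbb E\|Z\|_X<\infty.$$

**2.2. Known results.** For $b\in H^{-1}(\Omega)$, let $S(b)$ solve the variational inequality in (P) with $b$ in place of $f+u$. The map $S:H^{-1}(\Omega)\to H_0^1(\Omega)$ is Lipschitz continuous. For $b\in H$, the function $y=S(b)$ lies in $H^2(\Omega)$, and

$$-\Delta y=b\ \text{ a.e. in }\{y>\psi\},\qquad-\Delta y=-\Delta\psi\ge b\ \text{ a.e. in }\{y=\psi\},\tag{2.3}$$

see Kinderlehrer and Stampacchia [1980].

For $b\in X$, put $K_b:=\{r\in H_0^1(\Omega):r\ge\psi-Gb\}$. If $K_b\neq\emptyset$, we let $r(b)$ be its element of least Dirichlet energy and set

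$$S(b):=Gb+r(b).\tag{2.4}$$

This agrees with the previous definition if $Gb\in H_0^1(\Omega)$. By Assumption 2.1(iv), almost surely $K_{f+u}\ne\emptyset$ for all $u\in H$. Thus (P) is the minimization over $H$ of

$$J(u)=g(f+u)+\frac\nu2\|u\|^2,\qquad g(b):=\frac12\|S(b)-y_d\|^2.\tag{2.5}$$

**Lemma 2.4.** *The map (2.4) extends to a map $S:X\to C_0(\Omega)$ with Lipschitz constant $2$. It satisfies $S(b)\ge\psi$, and $b\mapsto S(b)(x)$ is convex for every $x\in\Omega$.*

*Proof.* Let $r_i=r(b_i)$ and $\theta:=(r_1-r_2-\|b_1-b_2\|_X)^+$. Then $r_1-\theta\in K_{b_1}$ and $r_2+\theta\in K_{b_2}$. Hence $a(r_1,\theta)\le0\le a(r_2,\theta)$, which forces $\theta=0$. This proves the Lipschitz bound. Since $S(H)\subset C_0(\Omega)$ and $H$ is dense in $X$, the extension exists.

Testing in the same way with $(r(b)-r')^+$ shows that $r(b)\le r'$ for every superharmonic $r'\in K_b$. A convex combination of $r_1$ and $r_2$ is superharmonic, and it is feasible for the same combination of $b_1$ and $b_2$. This gives convexity on $H$, and on $X$ by density. □

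Let $K_b\neq\emptyset$. We define the active set $\mathcal A:=\{x\in\Omega:S(b)(x)=\psi(x)\}$ and the contact force $\xi:=-\Delta r(b)\in H^{-1}(\Omega)$. The latter is a nonnegative measure on $\mathcal A$ that vanishes on sets of zero capacity. With "q.e." meaning "up to a set of zero capacity", put

$$\mathcal C:=\{z\in H_0^1(\Omega):z\ge0\text{ q.e. on }\mathcal A,\ \langle\xi,z\rangle=0\},\qquad V:=\{z\in H_0^1(\Omega):z=0\text{ q.e. on }\mathcal A\}.$$

Then $V=\mathcal C\cap(-\mathcal C)=H_0^1(\Omega\setminus\mathcal A)$. We say that *strict complementarity* holds at $b$ if $\mathcal C=V$. The following is the differentiability theorem of Mignot [1976], applied with the obstacle $\psi-Gb$.

**Lemma 2.5.** *Let $K_b\ne\emptyset$, and let $\Pi$ be the projection onto $\mathcal C$ with respect to $a$. For every $v\in H$, the quotient $(S(b+\tau v)-S(b))/\tau$ converges to $\Pi(Gv)$ in $H_0^1(\Omega)$ as $\tau\searrow0$.*

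## 3 A volume estimate in finite dimensions

In this section $g:\mathbb R^n\to(-\infty,\infty]$ is any proper lower semicontinuous function with $g\ge-C(1+|\cdot|)$, and $\Phi:\mathbb R^n\to\mathbb R$ is convex and Lipschitz continuous. A triple $(x,b,q)$ is called *admissible* if

$$b\text{ minimizes }g-\Phi+\tfrac12|\cdot-x|^2\quad\text{and}\quad q\in\partial\Phi(b).$$

For such a triple and all $z\in\mathbb R^n$, expanding the squares gives

$$g(b+z)+\tfrac12|b+z-x-q|^2-g(b)-\tfrac12|b-x-q|^2\ \ge\ \Phi(b+z)-\Phi(b)-(q,z)\ \ge\ 0.\tag{3.1}$$

So $b$ also solves the problem without $\Phi$ for the shifted datum $x+q$, and it does so with a margin. The next lemma says that this shift does not decrease volume.

**Lemma 3.1.** *Let $\alpha,\beta:\mathbb R^n\to[0,\infty)$ be Borel functions with $\beta(x)\le\alpha(x+q)$ for every admissible triple. Then $\int\beta\,dx\le\int\alpha\,dx$.*

*Proof. Step (1): Reduction.* For a compact set $E$, let $E'$ consist of all points $x+q$ with $(x,b,q)$ admissible and $x\in E$. It suffices to prove $|E|\le|E'|$. Indeed, $E\subset\{\beta>\tau\}$ implies $E'\subset\{\alpha>\tau\}$. Inner regularity then gives $|\{\beta>\tau\}|\le|\{\alpha>\tau\}|$, and we integrate over $\tau$.

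For $0<\varepsilon\le1/2$, let $\Phi_\varepsilon$ be the mollification of $\Phi$ at scale $\varepsilon$ plus $\frac\varepsilon2|\cdot|^2$, and define $E'_\varepsilon$ accordingly. The functions $g-\Phi_\varepsilon+\frac12|\cdot-x|^2$ are coercive, uniformly in $\varepsilon$ and $x\in E$. Hence minimizers exist, and the admissible triples with $x\in E$ are uniformly bounded.

Since $g$ is lower semicontinuous and $\Phi_\varepsilon\to\Phi$ locally uniformly, limits of admissible triples are admissible, both for a fixed function and as $\varepsilon\to0$. Thus $E'$ and $E'_\varepsilon$ are compact, and every open neighborhood of $E'$ contains $E'_\varepsilon$ for small $\varepsilon$. We may therefore replace $\Phi$ by $\Phi_\varepsilon$. From now on $\Phi$ is smooth with $\varepsilon I\le D^2\Phi\le CI$.

*Step (2): A Lipschitz map from $E'$ onto $E$.* Take two admissible triples and put $x_i':=x_i+\nabla\Phi(b_i)$. Adding the two minimality inequalities gives $(x_1-x_2,b_1-b_2)\ge0$. Consequently

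$$(x_1'-x_2',b_1-b_2)\ge(\nabla\Phi(b_1)-\nabla\Phi(b_2),b_1-b_2)\ge\varepsilon|b_1-b_2|^2.\tag{3.2}$$

Hence $b=U(x')$ for a Lipschitz map $U$ on $E'$, which we extend to a Lipschitz map on $\mathbb R^n$. The map $T(x'):=x'-\nabla\Phi(U(x'))$ is Lipschitz continuous and satisfies $T(E')=E$.

*Step (3): The Jacobian.* Let $x'$ be a density point of $E'$ at which $U$ is differentiable. With $M:=DU(x')$ and $Q:=D^2\Phi(U(x'))$ we have $DT(x')=I-QM$. By (3.2), $(z,Mz)\ge(QMz,Mz)$ for all $z\in\mathbb R^n$. Therefore

$$\operatorname{Re}\,(Mz)^*z\ge(Mz)^*QMz\qquad\forall\,z\in\mathbb C^n.$$

Let $QMz=\mu z$ with $\mu\ne0$ and $z\neq0$. Then $c:=(Mz)^*QMz>0$ and $(Mz)^*z=c/\mu$. It follows that $\operatorname{Re}(1/\mu)\ge1$, that is, $\operatorname{Re}\mu\ge|\mu|^2$. This implies $|1-\mu|\le1$. So $|\det DT|\le1$ a.e. on $E'$, and the area formula yields $|E|\le|E'|$. □

We now identify $\mathbb R^n$ with $H_n$ and pass to Gaussian measures. The dimension does not appear in the resulting bounds.

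**Lemma 3.2.** *Let $\mathbf x:=x_0+\sum_{k\le n}\sigma_k\gamma_ke_k$ and $Z_n:=\sum_{k\le n}\sigma_k^{-1}\gamma_ke_k$, with arbitrary $x_0\in H_n$ and $\sigma_k>0$. Let $\|\cdot\|_*$ be a norm on $H_n$ with $\mathbb E\|Z_n\|_*\le w$. Suppose that $|(q,z)|\le L\|z\|_*$ for all admissible triples and all $z\in H_n$. Then, for $\alpha,\beta$ as in Lemma 3.1,*

$$\mathbb E[\beta(\mathbf x)\Theta_n]\le\mathbb E\,\alpha(\mathbf x),\qquad\Theta_n:=\exp(-L\|Z_n\|_*-L^2w^2).\tag{3.3}$$

*If a Borel set $E$ contains $x+q$ for all admissible triples, then $\mathbb P(\mathbf x\notin E)\le2Lw$.*

*Proof.* Fix a vector $q$ from an admissible triple. The variable $(q,Z_n)$ is centered normal with variance $\kappa^2=\sum_{k\le n}(q,e_k)^2/\sigma_k^2$. Hence $\kappa=\sqrt{\pi/2}\;\mathbb E|(q,Z_n)|\le\sqrt{\pi/2}\,Lw$.

Let $\rho$ be the density of $\mathbf x$, and regard $Z_n$ and $\Theta_n$ as functions of $\mathbf x$. Then

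$$\rho(x+q)=\rho(x)\exp\big(-(q,Z_n(x))-\kappa^2/2\big)\ge\rho(x)\Theta_n(x).$$

Lemma 3.1, applied to $\alpha\rho$ and $\beta\Theta_n\rho$, gives (3.3). With $\beta=1$ and $\alpha=\mathbf 1_E$, Jensen's inequality yields $\mathbb P(\mathbf x\in E)\ge\exp(-Lw-L^2w^2)$. Thus $\mathbb P(\mathbf x\notin E)\le\min\{1,Lw+L^2w^2\}\le2Lw$. □

## 4 Differences of convex functionals

This section is independent of the obstacle problem. Here $H$ may be any Hilbert space with orthonormal basis $(e_k)$ that is compactly embedded in a separable Banach space $X$, provided the conclusion of Lemma 2.3 holds.

Let $\Psi,\Phi:X\to\mathbb R$ be convex and continuous. We set

$$J_\eta(u):=(\Psi-\Phi)(\eta+u)+\frac\nu2\|u\|^2,\qquad\eta\in X,\ u\in H,$$

and $\partial\Psi(b):=\{q\in H:\Psi(b+z)\ge\Psi(b)+(q,z)\ \forall z\in H\}$. This set is nonempty, and $\dim\partial\Psi(b)$ denotes the dimension of its affine hull. If $\Psi$ is $L$-Lipschitz, then $|(q,z)|\le L\|z\|_X$ for $q\in\partial\Psi(b)$ and $z\in H$. We write $H_\infty:=H$ and $P_\infty:=I$.

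**Lemma 4.1.** *Let $\Phi$ be Lipschitz continuous, $\delta\ge0$, $\eta_i\to\eta$ in $X$, and $n_i\to n$ in $\mathbb N\cup\{\infty\}$. Suppose that $u_i\in H_{n_i}$ satisfies*
$$J_{\eta_i}(u)\ge J_{\eta_i}(u_i)+\delta\|u-u_i\|^2\qquad\forall\,u\in H_{n_i}.$$
*Then a subsequence of $(u_i)$ converges in $X$ to some $\bar u\in H_n$ with*
$$J_\eta(u)\ge J_\eta(\bar u)+\delta\|u-\bar u\|^2\qquad\forall\,u\in H_n.\tag{4.1}$$

*Proof.* We have $\Psi-\Phi\ge-C(1+\|\cdot\|_X)$. Testing with $u=0$ therefore shows that $(u_i)$ is bounded in $H$. A subsequence converges weakly in $H$ and strongly in $X$. Now test with $P_{n_i}u$ and use the weak lower semicontinuity of the norm. □

To apply Section 3, we split $f=f^{(n)}+\mathbf x$ with $\mathbf x=\sum_{k\le n}\sigma_k\gamma_ke_k$, and we condition on the independent part $f^{(n)}$. For $\nu=1$ and $x,b\in H_n$,

$$J_{f^{(n)}+x}(b-x)=(\Psi-\Phi)(f^{(n)}+b)+\tfrac12\|b-x\|^2.$$

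**Proposition 4.2.** *Let $\Phi$ be $L$-Lipschitz and $0<\delta\le\nu/4$. With probability at least $1-8Lw\delta/\nu^2$, there is $\bar u\in H$ with*
$$J_f(u)\ge J_f(\bar u)+\delta\|u-\bar u\|^2\qquad\forall\,u\in H.$$
*In particular, $J_f$ almost surely has a unique global minimizer, with global quadratic growth.*

*Proof.* Division by $\nu$ replaces $(L,\delta)$ by $(L/\nu,\delta/\nu)$, so we may take $\nu=1$. Let $E_n$ be the set of $\eta\in X$ for which (4.1) holds with some $\bar u\in H_n$. By Lemma 4.1 these sets are closed, and $\limsup_nE_n\subset E_\infty$.

Put $t:=2\delta/(1-2\delta)\le4\delta$. We apply Section 3 with $(\Psi-\Phi)(f^{(n)}+\cdot)$ in the role of $g$ and $t\Phi(f^{(n)}+\cdot)$ in the role of $\Phi$. For an admissible triple, let $F(z)$ be the left-hand side of (3.1), and let

$$D(z):=\Phi(f^{(n)}+b+z)-\Phi(f^{(n)}+b)-(q,z)/t.$$

Then (3.1) reads $F\ge tD\ge0$. The function $\Phi$ cancels in $F+D$, so that $F+D-\frac12\|\cdot\|^2$ is convex. Since $F+D$ attains its minimum $0$ at $z=0$, we obtain

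$$\tfrac12\|z\|^2\le F(z)+D(z)\le(1+1/t)F(z)=\frac{F(z)}{2\delta}.$$

This means that $f^{(n)}+x+q\in E_n$, with $\bar u=b-x-q$. Lemma 3.2 and Fubini's theorem give $\mathbb P(f\notin E_n)\le2tLw\le8Lw\delta$. Finally, $\mathbb P(f\in E_\infty)\ge\limsup_n\mathbb P(f\in E_n)$ by Fatou's lemma. □

Next we bound the dimension of the subdifferential at the minimizer, starting with the convex case. Let $\pi(\eta):=\eta+u$, where $u$ minimizes $\Psi(\eta+u)+\frac\nu2\|u\|^2$ over $H$. By Lemma 4.1, $\pi:X\to X$ is continuous.

**Lemma 4.3.** *If $\Psi$ is Lipschitz continuous, then $\dim\partial\Psi(\pi(f))<\infty$ almost surely.*

*Proof.* Take $\nu=1$, and let $L$ be the Lipschitz constant of $\Psi$. The element $p(\eta):=\eta-\pi(\eta)\in H$ is characterized by

$$p(\eta)\in\partial\Psi(\eta-p(\eta)).\tag{4.2}$$

Monotonicity of the subdifferential gives

$$(p(\eta+z)-p(\eta),z)\ge\|p(\eta+z)-p(\eta)\|^2\qquad\forall\,z\in H.\tag{4.3}$$

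In particular, $p$ is $1$-Lipschitz along $H$. By Rademacher's theorem for Hilbert space valued maps and Fubini's theorem, almost surely $H_n\ni z\mapsto p(f+z)$ is differentiable at $0$ for every $n$. The Lipschitz bound and the density of $\bigcup_nH_n$ then give a bounded linear operator $M$ on $H$ with

$$Mz=\lim_{\tau\to0}\frac{p(f+\tau z)-p(f)}{\tau}\qquad\forall\,z\in H.$$

By (4.3), the symmetric part of $M$ is positive semidefinite. Gaussian integration by parts in $\gamma_k$ yields $\sigma_k\mathbb E(Me_k,e_k)=\mathbb E[\gamma_k(p(f),e_k)]$. Together with (4.2), this gives

$$\mathbb E\sum_{k\le n}(Me_k,e_k)=\mathbb E(p(f),Z_n)\le Lw.$$

So the symmetric part of $M$ has finite trace almost surely. The dimension of $\ker(I-M)$ is at most this trace.

Now let $q\in\partial\Psi(\pi(f))$ and $z:=q-p(f)$. For $\tau\in[0,1]$ we have $p(f)+\tau z\in\partial\Psi(\pi(f))$. Hence (4.2) shows that $p(f+\tau z)=p(f)+\tau z$, and so $Mz=z$. Therefore $\partial\Psi(\pi(f))\subset p(f)+\ker(I-M)$. □

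The volume estimate transfers this property to the non-convex problem.

**Proposition 4.4.** *Let $\Psi$ and $\Phi$ be Lipschitz continuous, and let $\bar u$ be the global minimizer of $J_f$. Then the law of $f+\bar u$ is absolutely continuous with respect to the law of $\pi(f)$. Moreover, $\dim\partial\Psi(f+\bar u)<\infty$ almost surely.*

*Proof.* Take $\nu=1$, let $L$ be the Lipschitz constant of $\Phi$, and let $\chi:X\to[0,1]$ be continuous. Define $\pi_n$ like $\pi$, but with minimization over $H_n$, and put

$$\alpha_n(\eta):=\chi(\pi_n(\eta)),\qquad\beta_n(\eta):=\min\{\chi(\eta+u):u\text{ minimizes }J_\eta\text{ over }H_n\}.$$

By Lemma 4.1, $\alpha_n$ is continuous and $\beta_n$ is lower semicontinuous. The same lemma and the uniqueness of the minimizers give $\alpha_n(f)\to\chi(\pi(f))$ and $\beta_n(f)\to\chi(f+\bar u)$ almost surely. In particular, $f+\bar u$ is measurable.

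We apply Section 3 with $\Psi(f^{(n)}+\cdot)$ in the role of $g$ and $\Phi(f^{(n)}+\cdot)$ in the role of $\Phi$. For an admissible triple, (3.1) shows that $\pi_n(f^{(n)}+x+q)=f^{(n)}+b$. Hence

$$\beta_n(f^{(n)}+x)\le\chi(f^{(n)}+b)=\alpha_n(f^{(n)}+x+q).$$

From (3.3) we get $\mathbb E[\beta_n(f)\Theta_n]\le\mathbb E\,\alpha_n(f)$. By dominated convergence,

$$\mathbb E\big[\chi(f+\bar u)\exp(-L\|Z\|_X-L^2w^2)\big]\le\mathbb E\,\chi(\pi(f)).$$

Finite Borel measures on $X$ are regular, so this inequality extends to indicator functions of Borel sets. The weight on the left is almost surely positive, which proves the first claim.

By Lemma 4.3, it remains to see that $\{b:\dim\partial\Psi(b)\ge N\}$ is a Borel set for every $N$. It is the union, over $j,k_1,\dots,k_N\in\mathbb N$, of the sets

$$\Big\{b:\ \exists\,q_0,\dots,q_N\in\partial\Psi(b)\text{ with }\big|\det\big((q_i-q_0,e_{k_l})\big)_{i,l=1}^N\big|\ge1/j\Big\}.$$

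These are closed, because the subgradients are bounded in $H$ and weak limits preserve the subgradient inequality. □

**Theorem 4.5.** *Let $\Psi,\Phi:X\to\mathbb R$ be convex and continuous. Almost surely, every local minimizer $\bar u$ of $J_f$ in $H$ satisfies a local quadratic growth condition in $H$, and $\dim\partial\Psi(f+\bar u)<\infty$.*

*Proof.* Consider closed balls $B\subset X$ with rational radius $\varrho$ and center in a fixed countable dense set. Let $2B$ be the concentric ball of radius $2\varrho$. Whenever $j,k\in\mathbb N$ and both functionals are $j$-Lipschitz on $2B$, define

$$\begin{aligned}\tilde\Phi(b)&:=\inf_{b'\in2B}\big(\Phi(b')+j\|b-b'\|_X\big),\\ \tilde\Psi(b)&:=\inf_{b'\in2B}\big(\Psi(b')+j\|b-b'\|_X\big)+k\operatorname{dist}_X(b,B).\end{aligned}$$

The two infima are convex and $j$-Lipschitz on $X$, and they agree with $\Phi$ and $\Psi$ on $2B$. Outside one null set, Propositions 4.2 and 4.4 apply to all of the countably many resulting functionals $\tilde J_f$. Fix such a sample and a local minimizer $\bar u$ of $J_f$, and put $\bar b:=f+\bar u$.

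We claim that $\bar u$ is also a local minimizer with respect to $\|\cdot\|_X$. Otherwise there are $u_i\in H$ with $u_i\to\bar u$ in $X$ and $J_f(u_i)<J_f(\bar u)$. Continuity of $\Psi-\Phi$ gives $\limsup\|u_i\|\le\|\bar u\|$. So $u_i\to\bar u$ weakly and then strongly in $H$, a contradiction.

Continuous convex functionals are locally Lipschitz. We can thus choose $B$ and $j$ as above such that $\bar b$ is interior to $B$ and $J_f(u)\ge J_f(\bar u)$ whenever $f+u\in2B$. For these $u$ we have $\tilde J_f(u)\ge J_f(u)\ge\tilde J_f(\bar u)$.

If $b=f+u\notin2B$, then $\operatorname{dist}_X(b,B)\ge\varrho$ and $\|b-\bar b\|_X\le3\operatorname{dist}_X(b,B)$. For $k\ge6j+\nu\|\bar u\|^2/(2\varrho)$ it follows that

$$\tilde J_f(u)\ge(\Psi-\Phi)(\bar b)+(k-6j)\varrho\ge\tilde J_f(\bar u).$$

Hence $\bar u$ is the global minimizer of $\tilde J_f$. Since $\tilde\Psi=\Psi$ and $\tilde\Phi=\Phi$ near $\bar b$, both assertions follow. □

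## 5 Nondegeneracy of optimal controls

We return to the functional $g$ from (2.5). For $0\le m\in L^2(\Omega)$, put $\Phi_m(b):=\int_\Omega m\,S(b)\,dx$. By Lemma 2.4, $\Phi_m$ is convex on $X$ with Lipschitz constant $2\|m\|_{L^1(\Omega)}$.

**Lemma 5.1.** *For $m=(y_d-\psi)^+$, the functional $g+\Phi_m$ is convex and continuous on $X$.*

*Proof.* For a.e. $x$, the function $t\mapsto\frac12(t-y_d(x))^2+m(x)t$ is convex and nondecreasing on $[\psi(x),\infty)$. We compose it with $b\mapsto S(b)(x)$, use Lemma 2.4, and integrate. □

The functional $\Phi_1$, with weight $m\equiv1$, detects every failure of strict complementarity. The reason is that points have zero capacity for $d\ge2$.

**Lemma 5.2.** *If $K_b\ne\emptyset$ and $N:=\dim\partial\Phi_1(b)<\infty$, then strict complementarity holds at $b$.*

*Proof.* By Lemma 2.5 and the formula for directional derivatives of convex functions,

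$$\int_\Omega\Pi(Gv)\,dx=\max_{q\in\partial\Phi_1(b)}(q,v)\qquad\forall\,v\in H.$$

Let $H'\subset H$ be the orthogonal complement of all differences of subgradients. It has codimension $N$. For $v\in H'$, the function $\Pi(Gv)+\Pi(-Gv)$ has integral zero. It is nonnegative by the convexity of $S$, so it vanishes.

Thus $\Pi(Gv)\in\mathcal C\cap(-\mathcal C)=V$. Moreover, both $Gv-\Pi(Gv)$ and its negative, $-Gv-\Pi(-Gv)$, lie in the polar cone of $\mathcal C$. With orthogonality understood with respect to $a$, we conclude that

$$GH'\subset W:=V\oplus\mathcal C^\perp.$$

Since $W$ is closed and $GH$ is dense in $H_0^1(\Omega)$, the codimension of $W$ is at most $N$.

Suppose that there is $z\in\mathcal C\setminus V$. Then $D:=\{x\in\mathcal A:z(x)>0\}$ has positive capacity. Consider the points of $\Omega$ all of whose neighborhoods meet $D$ in a set of positive capacity. By countable subadditivity, they cover $D$ up to a set of zero capacity. Hence there are infinitely many of them.

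Choose $N+1$ such points and nonnegative functions $\chi_0,\dots,\chi_N\in C_c^\infty(\Omega)$ with disjoint supports, where $\chi_i=1$ near the $i$-th point. Since $z=0$ holds $\xi$-a.e., we have $\chi_iz\in\mathcal C$. Some combination $\sum_ic_i\chi_iz$ with $c\ne0$ belongs to $W$. It is orthogonal to $\mathcal C^\perp$, so it lies in $V$ and vanishes q.e. on $D$. By the choice of the points, $c=0$. This contradiction proves $\mathcal C=V$. □

These two lemmas reduce our main result to Section 4.

**Theorem 5.3.** *Under Assumption 2.1, the following statements hold almost surely.*

- *(i) Problem (P) has exactly one global solution $\bar u$, and there is $\delta>0$ with*
$$J(u)\ge J(\bar u)+\delta\|u-\bar u\|^2\qquad\forall\,u\in L^2(\Omega).\tag{5.1}$$
- *(ii) Every local solution satisfies the quadratic growth condition (1.1).*
- *(iii) For every local solution $\bar u$, strict complementarity holds at $f+\bar u$, and $u\mapsto S(f+u)$ is Gâteaux differentiable at $\bar u$. With $\bar y=S(f+\bar u)$ and its active set $\mathcal A$, there is $p\in H_0^1(\Omega\setminus\mathcal A)$ such that*
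$$a(p,v)=(\bar y-y_d,v)\quad\forall\,v\in H_0^1(\Omega\setminus\mathcal A),\qquad p+\nu\bar u=0.\tag{5.2}$$

*Furthermore, the largest constant $\delta(f)\le\nu/4$ for which (5.1) holds satisfies*

$$\mathbb P(\delta(f)<\delta)\le\frac{16\,w\,\|(y_d-\psi)^+\|_{L^1(\Omega)}}{\nu^2}\,\delta\qquad\text{for }0<\delta\le\nu/4.\tag{5.3}$$

*Proof.* Let $m=(y_d-\psi)^+$. Proposition 4.2 with $\Psi=g+\Phi_m$ and $\Phi=\Phi_m$ gives (5.3) and (i).

Next apply Theorem 4.5 with $\Psi=(g+\Phi_m)+\Phi_1$ and $\Phi=\Phi_m+\Phi_1$. This proves (ii) and shows that $\partial\Psi(f+\bar u)$ is finite dimensional at every local solution. That set contains a translate of $\partial\Phi_1(f+\bar u)$, so Lemma 5.2 gives $\mathcal C=V$. The projection $\Pi$ in Lemma 2.5 is therefore linear and symmetric with respect to $a$. With $p:=\Pi G(\bar y-y_d)$ we find

$$0=J'(\bar u)v=(\bar y-y_d,\Pi Gv)+\nu(\bar u,v)=(p+\nu\bar u,v)\qquad\forall\,v\in H,$$

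which is (5.2). □

Some roughness of the load is necessary for (iii). The first step of the next proof is the observation of Christof and Wachsmuth [2021] on subharmonic obstacles.

**Proposition 5.4.** *Let $\psi\equiv-1$ and $y_d\equiv-R$, with $R$ sufficiently large in terms of $\Omega$ and $\nu$. For every $f\in L^\infty(\Omega)$ with $0\le f\le1$ and every global solution $\bar u$, the map $u\mapsto S(f+u)$ is not Gâteaux differentiable at $\bar u$.*

*Proof.* The control $\bar u+\xi$ produces the same state as $\bar u$. On $\{\xi>0\}$, (2.3) gives $\bar u<\bar u+\xi=-f\le0$. Optimality therefore forces $\xi=0$. Hence $\bar y=G(f+\bar u)$, and $\mathcal C$ contains all nonnegative functions in $H_0^1(\Omega)$.

Suppose that the derivative is linear. Then so is $\Pi$, and its range $\mathcal C$ is a subspace. Thus $\mathcal C=H_0^1(\Omega)$, and $J'(\bar u)=0$ becomes $\nu\bar u=-G(\bar y+R)$. It follows that $(\nu+G^2)\bar y=\nu Gf-R\,G^21$. The operator $(\nu+G^2)^{-1}G^2$ is positive and injective, so $\int_\Omega\bar y\,dx\le C-cR$ with $c,C>0$ independent of $f$ and $R$. For large $R$ this contradicts $\bar y\ge-1$. □

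**Remark 5.5.** Let $d=2$, $f_0\equiv1/2$, and $\sigma_k=\sigma\lambda_k^{-s/2}$. Theorem 5.3 applies for $0<s<1$. For $s>1$, the random series converges in $C_0(\Omega)$ by Lemma B.1. A centered Gaussian measure on this space charges every ball around the origin, so $0\le f\le1$ with positive probability. Hence $s=1$ is the exact threshold for statement (iii).

## 6 Convergence analysis

Let $V_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions on a triangulation of mesh size $h\le1/2$. Its interior nodes are $x_i$, and its nodal basis functions are $\varphi_i$. For $b\in H^{-1}(\Omega)$, let $S_h(b)$ minimize $\frac12a(v,v)-\langle b,v\rangle$ among all $v\in V_h$ with $v(x_i)\ge\psi(x_i)$ for all $i$. Following Meyer and Thoma [2013], we consider

$$\min_{u\in L^2(\Omega)}J_h(u):=\frac12\|S_h(f+u)-y_d\|^2+\frac\nu2\|u\|^2.\tag{P$_h$}$$

**Assumption 6.1.** *We have $d=2$, and the meshes are shape regular and quasi-uniform. They satisfy the following discrete maximum principle: if $v\in V_h$ and $a(v,\varphi_i)\le0$ for all $i$ in an index set $\mathbb J$, then*
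$$v\le\max\big(\{0\}\cup\{v(x_i):i\notin\mathbb J\}\big).$$
*In addition, (a) no angle of $\Omega$ exceeds $\pi/2$, or (b) $\psi<0$ on $\Gamma$.*

The discrete maximum principle holds, for example, on non-obtuse triangulations. The maps $S_h:H^{-1}(\Omega)\to H_0^1(\Omega)$ are Lipschitz continuous uniformly in $h$, and by Falk [1974]

$$\|S_h(b)-S(b)\|_{H^1(\Omega)}\le Ch(1+\|b\|)\qquad\forall\,b\in H.\tag{6.1}$$

We first extend the error estimates for the state equation to loads with

$$f_0\in L^\infty(\Omega),\qquad\sigma_k\le C\lambda_k^{-s/2}\quad\text{for some }s\in(0,1).\tag{6.2}$$

**Lemma 6.2.** *Let Assumptions 2.1 and 6.1 and (6.2) hold, and let $0<\varepsilon<s$. There is a random variable $\Lambda\ge1$ with finite moments of all orders such that, almost surely, $\|f\|_{H^{-1}(\Omega)}\le C\Lambda$ and*

$$\|S_h(f+u)-S(f+u)\|_{H^1(\Omega)}\le Ch^{s-\varepsilon}(\Lambda+\|u\|)\qquad\forall\,u\in H,\tag{6.3}$$

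$$\|S_h(f+u)-S(f+u)\|\le Ch^{1+s-\varepsilon}(\Lambda+\|u\|_{H^1(\Omega)})\qquad\forall\,u\in H_0^1(\Omega).\tag{6.4}$$

*In case (a) the constants are deterministic. In case (b), (6.4) is asserted for $u$ in a bounded subset of $H_0^1(\Omega)$ and $h\le h_0$, where $C$ and $h_0$ depend on this subset and on the sample.*

*Proof.* With the dyadic index sets $I_j$ from Appendix B, put $f^j:=\sum_{k\in I_j}\sigma_k\gamma_ke_k$ and

$$\Lambda:=1+\sum_{j\ge0}2^{-j\varepsilon/2}\Big(2^{j(s-1)}\|f^j\|_{L^\infty(\Omega)}+2^{j(s+1)}\|f^j\|_X\Big).$$

By Lemma B.1, all moments of $\Lambda$ are finite. Since $\|f^j\|_{H^{-1}(\Omega)}\le C2^{-j}\|f^j\|$, the bound on $f$ follows. The truncated load $f^\flat:=f_0+\sum_{2^j\le1/h}f^j$ satisfies

$$h^2\|f^\flat\|_{L^\infty(\Omega)}+h\|f-f^\flat\|_{H^{-1}(\Omega)}+\|f-f^\flat\|_X\le C\Lambda h^{1+s-\varepsilon/2}.$$

Set $b:=f^\flat+u$. Estimate (6.3) follows from (6.1) and the Lipschitz continuity of $S$ and $S_h$ on $H^{-1}(\Omega)$. Lemmas 2.4, A.1, and A.2 bound the left-hand side of (6.4) by

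$$C|\log h|\Big(\|f-f^\flat\|_X+h^{2-2/p}\big(1+\|b\|_{L^p(\Omega)}\big)\Big).$$

We choose $p>4/\varepsilon$ and use $H^1(\Omega)\hookrightarrow L^p(\Omega)$.

In case (b) we must check the hypothesis of Lemma A.2 on the contact sets. As $h$ and $u$ vary, the functions $Gb$ stay in a compact subset of $C_0(\Omega)$. So $Gb-\psi\ge c>0$ on a fixed strip along $\Gamma$. Let $R_h$ be the Ritz projection. Then $\|R_hGb-Gb\|_{L^\infty(\Omega)}\le Ch\|b\|\to0$. The continuous and discrete maximum principles give $S(b)\ge Gb$ and $S_h(b)\ge R_hGb$. Hence neither solution touches the obstacle in the strip if $h$ is small. □

**Theorem 6.3.** *Let Assumptions 2.1 and 6.1 and (6.2) hold. Almost surely, for every local solution $\bar u$ of (P) there are local solutions $\bar u_h$ of $(\mathrm P_h)$ such that, for all $\varepsilon>0$ and sufficiently small $h$,*

$$\|\bar u_h-\bar u\|\le Ch^{(1+s)/2-\varepsilon},\qquad\|\bar y_h-\bar y\|_{H^1(\Omega)}\le Ch^{s-\varepsilon}.\tag{6.5}$$

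*Here $\bar y$ and $\bar y_h$ are the associated states, and $C$ depends on the sample, on $\bar u$, and on $\varepsilon$.*

*If $\bar u$ is the global solution, then $\bar u_h$ may be any global solution of $(\mathrm P_h)$. In case (a), every measurable choice of global solutions also satisfies*

$$\mathbb E\|\bar u_h-\bar u\|^2\le C_\varepsilon h^{1+s-\varepsilon}.\tag{6.6}$$

*Proof.* Let $u_h$ be a local solution of $(\mathrm P_h)$, and let $v\in H$. Compare $u_h$ with $u_h\pm\tau v$, use the Lipschitz continuity of $S_h$, and let $\tau\searrow0$. This gives

$$\nu|(u_h,v)|\le C\|S_h(f+u_h)-y_d\|\,\|v\|_{H^{-1}(\Omega)}.$$

Therefore $u_h\in H_0^1(\Omega)$ and

$$\|u_h\|_{H^1(\Omega)}\le CJ_h(u_h)^{1/2}.\tag{6.7}$$

The same argument applies to local solutions of (P).

By Theorem 5.3, quadratic growth holds on a closed ball around $\bar u$. Let $\bar u_h$ minimize $J_h$ on this ball. From $J_h(\bar u_h)\le J_h(\bar u)$ we obtain, as in Meyer and Thoma [2013],

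$$\delta\|\bar u_h-\bar u\|^2\le J(\bar u_h)-J(\bar u)\le|(J-J_h)(\bar u_h)|+|(J-J_h)(\bar u)|.\tag{6.8}$$

By (6.3) the right-hand side tends to zero. For small $h$, the control $\bar u_h$ is thus interior to the ball and is a local solution. By (6.7) it is bounded in $H_0^1(\Omega)$. Now (6.4) bounds the right-hand side of (6.8) by $Ch^{1+s-\varepsilon}$. This proves the estimate for the controls. The estimate for the states follows from (6.3) and the Lipschitz continuity of $S$.

For global solutions, (6.8) holds with $\delta=\delta(f)$. Since $J(0)+J_h(0)\le C\Lambda^2$, the controls and states are bounded by $C\Lambda$ in $H^1(\Omega)$, and (6.5) follows as before. In case (a) we get, for every $\theta\in(0,1)$,

$$\|\bar u_h-\bar u\|^2\le C\Lambda^2\min\Big\{1,\frac{h^{1+s-\varepsilon/2}}{\delta(f)}\Big\}\le C\Lambda^2\delta(f)^{-\theta}h^{\theta(1+s-\varepsilon/2)}.$$

By (5.3), $\delta(f)^{-\theta'}$ is integrable for every $\theta'\in(0,1)$. Hölder's inequality shows that $\Lambda^2\delta(f)^{-\theta}$ is integrable as well. Taking $\theta$ close to $1$ gives (6.6). □

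The coefficients (2.2) satisfy (6.2) for every $s<1$. This yields the order of Meyer and Thoma without any assumption on the solution.

**Corollary 6.4.** *Let Assumptions 2.1 and 6.1 hold with $f_0\in L^\infty(\Omega)$ and $\sigma_k$ as in (2.2). Almost surely, every local solution of (P) is approximated by local solutions of $(\mathrm P_h)$ with*
$$\|\bar u_h-\bar u\|_{L^2(\Omega)}+\|\bar y_h-\bar y\|_{H^1(\Omega)}=O(h^{1-\varepsilon})\qquad\text{for all }\varepsilon>0.$$

## 7 Random desired states

The volume estimate also gives information for exactly the class of data treated by Meyer and Thoma [2013]. In this section we keep Assumption 2.1(i) and (ii), take $d=2$ and $f=0$, and let

$$y_d=y_0+\sigma\sum_{k\ge1}\lambda_k^{-1/2}\ell_k^{-1}\gamma_ke_k,\qquad y_0\in L^2(\Omega),\ \sigma>0.\tag{7.1}$$

Then $y_d\in L^2(\Omega)$ almost surely. We use the norms $\|y\|_{(r)}^2:=\sum_k\lambda_k^r(y,e_k)^2$ and the balls $B_R:=\{u\in H:\|u\|\le R\}$.

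**Theorem 7.1.** *In this setting, almost surely (P) has a unique global solution $\bar u$, and for all $\varepsilon,R>0$ there is $\delta>0$ with*

$$J(u)\ge J(\bar u)+\delta\|S(u)-S(\bar u)\|_{(-\varepsilon)}^2\qquad\forall\,u\in B_R.\tag{7.2}$$

*If Assumption 6.1 holds, then almost surely the states of arbitrary global solutions of $(\mathrm P_h)$ satisfy $\|\bar y_h-\bar y\|_{L^2(\Omega)}=O(h^{1-\varepsilon})$ for all $\varepsilon>0$.*

*Proof.* Fix $\varepsilon,R,\delta>0$. By (2.3), $\|S(u)\|_{(2)}\le C_R$ on $B_R$. Let $E_n$ be the set of desired states for which some $\bar u\in B_R$ satisfies

$$J(u)\ge J(\bar u)+\delta\|P_n(S(u)-S(\bar u))\|_{(-\varepsilon)}^2\qquad\forall\,u\in B_R.$$

The ball $B_R$ is weakly compact, and $S$ maps weakly convergent sequences in $H$ to strongly convergent ones. Hence the sets $E_n$ are closed. They decrease in $n$, and for $y_d\in\bigcap_nE_n$ a weak limit of the corresponding controls satisfies (7.2).

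Condition on $y^\perp:=(I-P_n)y_d$, and define on $H_n$

$$g_n(b):=\min\Big\{\tfrac12\|(I-P_n)S(u)-y^\perp\|^2+\tfrac\nu2\|u\|^2:\ u\in B_R,\ P_nS(u)=b\Big\},$$

with $\min\emptyset=\infty$. This function is proper and lower semicontinuous, and its domain is bounded. Let $\Phi$ be convex, Lipschitz continuous, and equal to $\delta\|\cdot\|_{(-\varepsilon)}^2$ on a neighborhood of that domain. For an admissible triple, (3.1) gives $y^\perp+x+q\in E_n$. Furthermore,

$$|(q,z)|\le2\delta C_R\|z\|_{(-2-2\varepsilon)},\qquad\mathbb E\|Z_n\|_{(-2-2\varepsilon)}^2\le\sigma^{-2}\sum_k\lambda_k^{-1-2\varepsilon}\ell_k^2<\infty,$$

where $Z_n$ is formed with the coefficients in (7.1). Lemma 3.2 yields $\mathbb P(y_d\notin E_n)\le C\delta$ uniformly in $n$. We let $n\to\infty$ and then $\delta\to0$, for countably many $\varepsilon$ and $R$.

For large $R$, the ball $B_R$ contains all global solutions. By (7.2) they have the same state. The controls that produce a given state form a convex set, so strict convexity of $\|\cdot\|^2$ gives uniqueness.

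Global solutions $\bar u_h$ of $(\mathrm P_h)$ are bounded in $H_0^1(\Omega)$ by (6.7). Lemma A.2 applies to them and to $\bar u$, as in the proof of Lemma 6.2. The second inequality in (6.8) then gives $J(\bar u_h)-J(\bar u)\le Ch^{2-\varepsilon}$. By (7.2), $\|S(\bar u_h)-\bar y\|_{(-\varepsilon)}\le Ch^{1-\varepsilon/2}$. Interpolation with the bound in $\|\cdot\|_{(2)}$ yields

$$\|S(\bar u_h)-\bar y\|\le Ch^{(2-\varepsilon)/(2+\varepsilon)}\le Ch^{1-\varepsilon}.$$

Finally, $\|\bar y_h-S(\bar u_h)\|\le Ch$ by (6.1). □

## A Error estimates for the obstacle problem

The two lemmas below are essentially known, see Nitsche [1977], Meyer and Thoma [2013, Appendix A], and Christof [2017]. We include the arguments because the dependence on the load matters here. Assumption 6.1 is in force. We use the stability theorem of Schatz [1980] for quasi-uniform meshes on polygons:

$$\|R_hz\|_{L^\infty(\Omega)}\le C|\log h|\,\|z\|_{L^\infty(\Omega)}\qquad\forall\,z\in H_0^1(\Omega)\cap C_0(\Omega).\tag{A.1}$$

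**Lemma A.1.** *If $b_1,b_2\in X$ and $Gb_1,Gb_2\in H_0^1(\Omega)$, then*
$$\|S_h(b_1)-S_h(b_2)\|_{L^\infty(\Omega)}\le C|\log h|\,\|b_1-b_2\|_X.$$

*Proof.* The functions $r_j:=S_h(b_j)-R_hGb_j$ satisfy $a(r_j,\varphi_i)\ge0$, with equality if $S_h(b_j)(x_i)>\psi(x_i)$. At nodes where $S_h(b_1)>\psi$, we thus have $a(r_1-r_2,\varphi_i)\le0$. At all other nodes, $r_1-r_2\le c:=\|R_hG(b_1-b_2)\|_{L^\infty(\Omega)}$. The discrete maximum principle gives $r_1-r_2\le c$ everywhere. Symmetry and (A.1) complete the proof. □

**Lemma A.2.** *Let $b\in L^p(\Omega)$ with $2<p<\infty$. In case (a),*
$$\|S_h(b)-S(b)\|\le Ch^{2-2/p}|\log h|\,\big(1+\|b\|_{L^p(\Omega)}\big).$$
*In case (b), the same holds for $h\le h_0$ if the active set of $S(b)$ and the active nodes of $S_h(b)$ lie in a compact set $D\subset\Omega$. Then $C$ and $h_0$ depend on $D$, but not on $b$.*

*Proof.* Put $y=S(b)$, $y_h=S_h(b)$, and $v=R_hy-y_h$. Let $\mathbb A_1$ contain the indices $i$ for which $\operatorname{supp}\varphi_i$ meets $\mathcal A$, and let $\mathbb A_2$ contain those with $y_h(x_i)=\psi(x_i)$.

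By complementarity, $a(v,\varphi_i)\le0$ for $i\notin\mathbb A_1$ and $a(v,\varphi_i)\ge0$ for $i\notin\mathbb A_2$. At the nodes of $\mathbb A_1$ we have $v\le|R_hy-y|+y-\psi$. At those of $\mathbb A_2$ we have $-v\le|R_hy-y|$. The discrete maximum principle gives

$$\|v\|_{L^\infty(\Omega)}\le\max_{i\in\mathbb A_1\cup\mathbb A_2}|(R_hy-y)(x_i)|+\max_{i\in\mathbb A_1}(y-\psi)(x_i),$$

where empty maxima are zero.

Let $N:=1+\|b\|_{L^p(\Omega)}$. By (2.3), $\|\Delta y\|_{L^p(\Omega)}\le CN$. Hence $\|y-R_hy\|\le Ch^2N$ and $\|y\|_{W^{2,p}(\Omega')}\le CN$. Here $\Omega'=\Omega$ in case (a), see Grisvard [1985], and $\Omega'$ is a fixed interior neighborhood of $D$ in case (b).

The first maximum is at most $Ch^{2-2/p}|\log h|N$. In case (a) this follows from (A.1) and interpolation, and in case (b) from the interior estimate of Schatz and Wahlbin [1977, Theorem 5.1]. The function $y-\psi$ and its gradient vanish on $\mathcal A$. The embedding $W^{2,p}\hookrightarrow C^{1,1-2/p}$ therefore bounds the second maximum by $Ch^{2-2/p}N$. □

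## B Gaussian series

Let $I_0:=\{k:\lambda_k<4\}$ and $I_j:=\{k:4^j\le\lambda_k<4^{j+1}\}$ for $j\ge1$.

**Lemma B.1.** *Let $r\ge1$ and $Y=\sum_{k\in I_j}c_k\gamma_ke_k$ with $|c_k|\le c$. Then*
$$\big(\mathbb E\|Y\|_{L^\infty(\Omega)}^r\big)^{1/r}\le C_r\,c\,\sqrt{j+1}\;2^{jd/2}.$$

*Proof.* Put $\tau:=4^{-j}$ and $p:=j+r+1$. The Dirichlet heat kernel at time $\tau$ is bounded by $(4\pi\tau)^{-d/2}$. Consequently

$$\sum_{k\in I_j}e_k(x)^2\le C2^{jd},\qquad\|e^{\tau\Delta}\|_{L^p\to L^\infty}\le(4\pi\tau)^{-d/(2p)}\le2^d.$$

We have $Y=e^{\tau\Delta}\tilde Y$ with $\tilde Y:=\sum_{k\in I_j}c_ke^{\tau\lambda_k}\gamma_ke_k$. Each $\tilde Y(x)$ is centered normal with variance at most $Cc^22^{jd}$. Fubini's theorem gives $(\mathbb E\|\tilde Y\|_{L^p(\Omega)}^p)^{1/p}\le Cc\sqrt p\,2^{jd/2}$, and the claim follows. □

*Proof of Lemma 2.3.* Applying $G$ to either series gives the coefficients $c_k=\lambda_k^{-1}\sigma_k^{\pm1}$. By (2.1), $c_k\le C2^{-jd/2}(j+1)^{-2}$ for $k\in I_j$. By Lemma B.1, the expected $X$-norm of the $j$-th block is at most $C(j+1)^{-3/2}$. So the sums of the blocks converge in $L^1(\mathbb P;X)$. The $n$-th partial sum is the conditional expectation of the limit given $\gamma_1,\dots,\gamma_n$. The martingale convergence theorem and Jensen's inequality give the assertions. □
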